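\documentclass[11pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hypertexnames=false]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\hY}{\widehat Y}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Cov}{Cov}

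\begin{document}
\title{What a leader can guarantee with a rule:\\ a min--max formula for generic polynomial\\ Stackelberg mean-field games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite-state, finite-horizon Stackelberg mean-field games in which the leader cannot select the followers' equilibrium but can commit to a rule. After observing the population flow, she draws one of finitely many decisions, which affects rewards but not transitions. She has no other means of payment. Every state is assumed to have positive mass under every policy.

For polynomial games satisfying a transversality condition, which holds after almost every constant shift of the rewards, we determine exactly which open sets of outcomes she can guarantee in all Nash equilibria. Her worst-case value equals the principal--agent value of the worst \emph{trap}, a region of the equilibrium manifold whose fixed-point index no rule can cancel. It is also the value of a finite assignment problem. No monotonicity, potential structure or uniqueness is assumed.

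We show that this value is the limit of the best guarantee over arbitrary mechanisms with $N$ followers who see only their own histories, as $N\to\infty$ and then the equilibrium tolerance tends to zero. Finally, without transversality, or at a small fixed positive tolerance, no algorithm can approximate the value, even for one-period games with affine rewards.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Stackelberg mean-field game has two levels. A leader fixes the terms of a game, and a continuum of followers then plays an equilibrium of it. When there are several equilibria, the leader's value depends on who selects among them. In the principal--agent problem she does \cite{EMP}. Guo, Hu and Zhang \cite{GHZ} observed that a leader such as an advertising platform has no such power, and evaluated each of her actions by its worst $\epsilon$-Nash equilibrium. They wrote this worst case as a constrained optimization problem and analyzed its sensitivity.

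In such applications the leader's action is usually a \emph{rule}, which says what she will do as a function of what the population does. The closing discussion of \cite{GHZ} points to action spaces of this kind when it compares the two problems. A rule can respond to an unwanted flow with a decision under which that flow is no longer an equilibrium. In doing so it may create new equilibria elsewhere. This raises a basic question about the model: \emph{how much of the principal's power to select an equilibrium can the leader recover by committing to a rule?}

The question is difficult for two reasons. The optimization runs over a space of functions, and its objective depends on the whole equilibrium set. Moreover, the leader may have three or four decisions while the flow has thousands of coordinates, so she cannot push the followers' incentives in an arbitrary direction.

\paragraph{Our work.}
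We answer the question in the discrete-time model of \cite{GHZ}. The leader draws her decision from a finite set after seeing the flow, the decision affects only rewards, and every state has positive mass under every policy. Let $E$ be the set of pairs consisting of a policy and a lottery over decisions under which that policy is an equilibrium. A principal would maximize her reward over $E$.

The main result, Theorem \ref{thm:main}, concerns polynomial games that satisfy a generic transversality condition. Then $E$ is a manifold, and it splits into finitely many connected \emph{blocks} whose frontiers lie over finitely many policies, called \emph{gates}. A rule gives each block an integer, the total fixed-point index of its equilibria in that block. We prove that each gate lets the leader assign one unit of index to one of a fixed list of blocks, and that she has no other control over these integers. We also prove that the integers are the only obstruction. She can empty every block of index zero, and she can confine the equilibria in any other block to any nonempty open part of it. This gives an exact min--max formula for her value at tolerance zero. Corollary \ref{cor:principal} gives conditions under which she obtains the full principal--agent value, however many equilibria each fixed lottery has.

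Two further results show the scope of the formula. Theorem \ref{thm:finite} considers $N$ followers who observe their own histories, and lets the leader use any function of the complete record, including identities. As $N\to\infty$ and then $\epsilon\downarrow0$, her guarantee converges to the value above. So the obstruction is not an artifact of requiring rules to be continuous. Theorem \ref{thm:uncomp} shows that the value cannot be approximated by any algorithm if transversality is dropped, or if the tolerance is kept at a small positive level.

\paragraph{Other related works.}
Commitment to a function of the followers' actions is known as a reverse Stackelberg or incentive problem \cite{HLO}. See \cite{Averboukh} for many followers, and \cite{SBB} for the problem of inducing the leader's optimum in large populations. Li, Zhang and Zhu \cite{LZZ} study the worst-case value at vanishing tolerance for finitely many followers in continuous time, and reduce it to a zero-sum game. In economics, unwanted equilibria are removed by contingent subsidies and contracts \cite{DS,Segal}, externality pricing \cite{Sandholm}, policy rules that react to private behavior \cite{Bassetto,ACK,VP}, and information design \cite{KST}. We are not aware of a characterization for general mean-field interactions and a given finite set of decisions.

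The closest mathematical precedent is O'Neill's theorem \cite{ONeill} and its versions for games \cite{GW,GLP}. They show that the index of a component of equilibria is the only constraint on the equilibria of perturbed problems, and we borrow from them the use of Hopf's theorem to cancel equilibria. Those perturbations may point in every direction. Here the directions are few and their rank varies, and Example \ref{ex:gate} shows that components and their indices then give the wrong value. The role of gates resembles that of local cut points in Nielsen theory \cite{Jiang}. Viewing equilibria as a manifold over a space of games goes back to \cite{KM}.

The proof of Theorem \ref{thm:finite} uses the known principle that few players can be pivotal \cite{FLP,AS}. Undecidability through homotopy problems was obtained for robust solvability of equations in \cite{FK}. Our reduction uses the word problem for groups.

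\paragraph{Organization of the paper.}
Section \ref{sec:framework} sets up the game. Section \ref{sec:main} states the characterization, and Section \ref{sec:scope} states the results on finite populations and computability. Section \ref{sec:proofs} contains the proofs. Section \ref{sec:discussion} discusses robustness and what remains open.

\section{Mathematical Framework of the Game with Rules}\label{sec:framework}

\subsection{Game setup}

We write $\cP(\cdot)$ for the set of probability vectors on a finite set.

\paragraph{The followers.}
The state and action sets $\cS$ and $\cA$ are finite, time runs over $t=0,\dots,T$, and the initial law is $\mu_0$. A follower who takes action $a$ in state $s$ moves according to $\mathbb P_t(\cdot|s,a,L_t)$, where $L_t\in\cP(\cS\times\cA)$ is the state-action distribution of the population. The set of policies is the product of simplices
\[
X=\cP(\cA)^{\{0,\dots,T\}\times\cS}.
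\]
If everyone uses $x\in X$, the resulting flow is denoted by $L(x)=(L_t(x))_{t\le T}$.

\paragraph{The leader.}
The leader has a set $\cB$ of $m+1\geq2$ decisions, and $\Delta=\cP(\cB)$ is the $m$-dimensional simplex of lotteries. She decides after observing the flow $L$. Under decision $b$, a follower earns $\sum_t r^b_t(s_t,a_t,L_t)$ and the leader earns $R^b(L)$. The following is assumed throughout.

\begin{Assumption}\label{ass:basic}
The functions $\mathbb P_t$ and $r_t^b$ are Lipschitz in $L_t$, and each $R^b$ is continuous. Under every policy, every state has positive mass at every time.
\end{Assumption}

The last condition holds if $\mu_0$ and the transition probabilities are positive. It makes $x\mapsto L(x)$ a homeomorphism onto its image, so observing the flow is the same as observing the policy. A \emph{rule} is a continuous map $\varphi:X\to\Delta$, announced before play.

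\subsection{Game value}

Let $J(\pi;x,p)$ be the expected reward of a follower who uses $\pi$ when the flow is $L(x)$ and the decision is drawn from $p$. Put
\[
g(x,p)=\max_{\pi\in X}J(\pi;x,p)-J(x;x,p),\qquad R(x,p)=\sum_b p_bR^b(L(x)).
\]
A single follower does not move the flow, so $x$ is an $\epsilon$-Nash equilibrium under $\varphi$ exactly when $g(x,\varphi(x))\le\epsilon$. As in \cite{GHZ}, the leader's objective and value are
\[
J_\epsilon(\varphi)=\min\{R(x,\varphi(x)):g(x,\varphi(x))\le\epsilon\},\qquad V(\epsilon)=\sup_\varphi J_\epsilon(\varphi).
\]
The set of \emph{outcomes}, its fibers and its projection are
\[
E=\{(x,p)\in X\times\Delta:g(x,p)=0\},\qquad \Lambda(x)=\{p:(x,p)\in E\},\qquad Z=\{x:\Lambda(x)\ne\emptyset\}.
\]
An \emph{equilibrium of $\varphi$} is a point $(x,\varphi(x))\in E$, and we say that it lies \emph{over} $x$. The principal--agent value is $\max_ER$.

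Let $Q_{t,s,a}(x,p)$ be the expected reward from time $t$ onward of a follower who takes action $a$ in state $s$ and then follows $x$, given the flow $L(x)$ and the lottery $p$. It is linear in $p$. Since all states have positive mass, dynamic programming gives
\begin{equation}\label{eq:Q}
(x,p)\in E\iff Q_{t,s,a}(x,p)=\max_{a'}Q_{t,s,a'}(x,p)\ \text{ whenever }x_{t,s,a}>0.
\end{equation}
So the equilibria of $\varphi$ correspond to the fixed points of
\begin{equation}\label{eq:fix}
x\longmapsto\Pi_X\big(x+Q(x,\varphi(x))\big),
\end{equation}
where $\Pi_X$ is the Euclidean projection. In particular, every rule has an equilibrium.

\subsection{Example}

\begin{Example}[A subsidy that is never paid, after \cite{DS}]
Let $T=0$, with one state, and let $x$ be the fraction of followers who join a network. The leader grants a subsidy with probability $p$. Joining has advantage $x-\frac12+p$, and $R=x-p$. Under a constant rule $p\le\frac12$ it is an equilibrium that nobody joins, so constant rules guarantee at most $\frac12$. Under $\varphi(x)=1-x$ the advantage is always $\frac12$. The only equilibrium is then $(x,p)=(1,0)$, which gives the principal--agent value $1$.
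\end{Example}

\section{Analyzing the Game as a Finite Assignment Problem}\label{sec:main}

We call the game \emph{polynomial} if $\mathbb P_t$ and $r^b_t$ are polynomial in $L_t$. Then $Q$ is polynomial and $E$ is semialgebraic. The leader's reward need only be continuous.

\begin{Definition}[Regular game]\label{def:regular}
Let $(x,p)\in E$. For each $(t,s)$ choose an action $a_0$ with $x_{t,s,a_0}>0$, and list the functions $Q_{t,s,a}-Q_{t,s,a_0}$, $a\ne a_0$, that vanish at $(x,p)$. Add to the list the coordinates $x_{t,s,a}$ and $p_b$ that vanish at $(x,p)$. A polynomial game is \emph{regular} if, at every $(x,p)\in E$, the listed functions have linearly independent differentials on the affine hull of $X\times\Delta$.
\end{Definition}

\begin{Proposition}\label{prop:generic}
In a polynomial game, replace $r^b_t(s,a,L_t)$ by $r^b_t(s,a,L_t)+\theta_t(s,a)$. The resulting game is regular for Lebesgue-almost every $\theta$.
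\end{Proposition}

The shift does not depend on $b$. Thus the way in which decisions act on rewards can be as sparse or degenerate as the application requires.

Let $C$ be open in $E$, and let $\fr C=\overline C\setminus C$. If $\varphi$ has no equilibrium in $\fr C$, we write $\ind(\varphi,C)$ for the total fixed-point index, under \eqref{eq:fix}, of its equilibria in $C$.

\begin{Definition}[Trap]
An open set $C\subset E$ is a \emph{trap} if $\fr C$ lies over finitely many policies and $\ind(\varphi,C)\neq0$ for every rule $\varphi$ with no equilibrium in $\fr C$.
\end{Definition}

The whole of $E$ is a trap, and every rule has an equilibrium in the closure of every trap. The main theorem says that nothing else restricts the leader. We write $e_i$ for the unit vectors.

\begin{Theorem}\label{thm:main}
Consider a regular polynomial game satisfying Assumption \ref{ass:basic}. There are disjoint connected open sets $C_1,\dots,C_\ell\subset E$ (the blocks) with dense union, whose complement in $E$ lies over a finite set $\Sigma\subset X$ (the gates), such that the following hold.
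\begin{enumerate}
\item[(i)] Let $\cD$ be the set of vectors $(\ind(\varphi,C_i))_{i\le\ell}$, where $\varphi$ ranges over the rules whose equilibria all lie in blocks. There are $d^0\in\mathbb Z^\ell$, signs $\kappa_z\in\{-1,1\}$ and nonempty sets $I_z\subset\{1,\dots,\ell\}$ such that
\begin{equation}\label{eq:D}
\cD=\Big\{d^0+\sum_{z\in\Sigma}\kappa_ze_{i_z}\ :\ i_z\in I_z\text{ for all }z\in\Sigma\Big\}.
\end{equation}
\item[(ii)] For every open $G\subset E$ the following are equivalent:
\begin{enumerate}
\item[(a)] some rule has all its equilibria in $G$;
\item[(b)] $G$ meets every trap;
\item[(c)] some $d\in\cD$ has $d_i=0$ for every block $C_i$ that misses $G$.
\end{enumerate}
\item[(iii)] The leader's value is
\begin{equation}\label{eq:value}
V(0)=\min_{C\text{ a trap}}\ \max_{\overline C}R\ =\ \max_{d\in\cD}\ \min_{i:\,d_i\ne0}\ \max_{\overline{C_i}}R ,
\end{equation}
and the minimum over traps is attained at a union of blocks.
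\end{enumerate}
\end{Theorem}

Each number $\max_{\overline{C_i}}R$ is the value of a principal--agent problem restricted to one block. Given these numbers, the optimization over rules reduces to assigning each gate $z$ to a block in $I_z$. The blocks, the gates and $\cD$ do not depend on the leader's reward.

\begin{Corollary}\label{cor:principal}
In the setting of Theorem \ref{thm:main}, suppose that $Z$ is infinite and is connected after the removal of any finite set. Suppose also that $\max_ER$ is attained at some $(x,p)$ where $x$ is deterministic or $\Lambda(x)$ has empty interior in $\Delta$. Then $V(0)=\max_ER$.
\end{Corollary}

One might expect that the only traps that matter are the connected components of $E$ with nonzero index. This is false.

\begin{Example}[A gate that binds]\label{ex:gate}
Let $T=0$, with two equally likely states and two actions. Rescale the probabilities of the second action so that $X=[-3,3]^2$. The decisions are the four points of $\{-1,1\}^2$, and a lottery acts through its mean $(u,v)$. The advantages of the second action in the two states, and the leader's reward, are
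\[
f_1=x_1^2-x_2^2+2u,\qquad f_2=2x_1x_2+v(x_2+1),\qquad R=-x_2+10\big(|x|-\tfrac52\big)_+ .
\]
An outcome with $|x|<3$ has $f_1=f_2=0$. Then $|x|^2\le3+|x|$, so $|x|<\frac52$. Hence these outcomes form an open and closed set $E_0\subset E$. Let $C=E_0\cap\{x_2>-1\}$. Its frontier lies over the single policy $z=(0,-1)$, and $\Lambda(z)=\{u=\frac12\}$.

A rule with no equilibrium in $\fr C$ can be perturbed so that $u(z)\ne\frac12$. A linear homotopy that keeps $u(z)\neq\frac12$ joins it to the constant rule $(\frac18,0)$ or $(1,0)$. The equilibria of these rules in $E_0$ lie over $(0,\pm\sqrt{2u})$ and have index $+1$. So $\ind(\varphi,C)$ is $2$ or $1$. Thus $C$ is a trap and $V(0)\le1$.

On the other hand, the curve $x=(0,s)$, $u=s^2/2$, $v=0$, $|s|\le\sqrt2$, lies in one component of $E$, on which $R$ reaches $\sqrt2$. Any other component of $E_0$ has index zero, and $R\ge2$ outside $E_0$. Every component of nonzero index therefore contains an outcome worth at least $\sqrt2$. The argument that $C$ is a trap also applies after small constants are added to $f_1$ and $f_2$, so such traps occur in regular games.
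\end{Example}

\section{Finite Populations and Computability}\label{sec:scope}

\subsection{Convergence of the $N$-follower value}

Consider $N$ followers with independent initial states of law $\mu_0$. Each uses a randomized strategy based on his own past states and actions, and the strategies may differ. Transitions are conditionally independent. Transitions and rewards are evaluated at the empirical flow $L^N$.

A \emph{mechanism} is an arbitrary map $\Phi$ from the record of all followers' states and actions to $\Delta$. A strategy profile is an $\epsilon$-equilibrium if the best gain from a unilateral deviation, averaged over the followers, is at most $\epsilon$. Such profiles exist by the theorems of Nash and Kuhn. Let $V_N(\epsilon)$ be the supremum over $\Phi$ of the leader's expected reward in her worst $\epsilon$-equilibrium.

\begin{Theorem}\label{thm:finite}
Under Assumption \ref{ass:basic}, for all $0\le\epsilon'<\epsilon$,
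\[
V(\epsilon)\le\liminf_{N\to\infty}V_N(\epsilon)\le\limsup_{N\to\infty}V_N(\epsilon)\le V(\epsilon').
\]
Hence $V_N(\epsilon)\to V(\epsilon)$ for all but countably many $\epsilon>0$, and both the lower and the upper limit tend to $V(0)$ as $\epsilon\downarrow0$. The same holds if mechanisms must treat the followers symmetrically and every follower's gain must be at most $\epsilon$.
\end{Theorem}

\subsection{Uncomputability outside the scope of the formula}

\begin{Theorem}\label{thm:uncomp}
There are a finite set $\cB$ and a number $\epsilon_0>0$ with the following property. Consider games with $T=0$, one state, decision set $\cB$, and rewards that are affine in $L_0$ with rational coefficients, where $0\le R\le1$. Fix a rational $\epsilon\in[0,\epsilon_0]$.
\begin{enumerate}
\item[(i)] No algorithm distinguishes the games with $V(\epsilon)=0$ from those with $V(\epsilon)\ge\frac9{10}$. If $\epsilon>0$, this remains true among regular games.
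\item[(ii)] If $\epsilon>0$, there is a computable family of such games, each of which has an $N_0$ with $|V_N(\epsilon)-V(\epsilon)|\le\frac13$ for all $N\ge N_0$, but no algorithm finds such an $N_0$ from the game.
\end{enumerate}
\end{Theorem}

\section{Proofs for the Main Results}\label{sec:proofs}

We use the following standard facts.
\begin{itemize}
\item \emph{Semialgebraic sets} \cite[Chapters 2 and 9]{BCR}. A compact semialgebraic set has a finite partition, compatible with finitely many given semialgebraic subsets, into smooth semialgebraic strata diffeomorphic to Euclidean spaces. The closure of a stratum is its union with strata of lower dimension. A projection of a semialgebraic set of dimension at most $k$ has only finitely many fibers of dimension $k$. A semialgebraic function of $r>0$ is, near $0$, smooth and either constant or with nonvanishing derivative.
\item \emph{Topology} \cite{Hirsch,HW}. We use invariance of domain and the parametric form of Sard's theorem. A map of degree zero from the boundary of an $n$-ball to $\R^n\setminus\{0\}$ extends to the ball without zeros (Hopf). A connected $m$-manifold is not disconnected by a closed set of dimension at most $m-2$. Continuous maps from closed sets into compact convex sets extend (Tietze).
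\item \emph{Index} \cite{GD}. The index $\ind(\varphi,C)$ is additive and depends only on $\varphi$ near its equilibria in $C$. It is invariant under homotopies with no equilibrium in $\fr C$. It vanishes if there is no equilibrium in $C$, and $\ind(\varphi,E)=1$.
\end{itemize}

\paragraph{Proof of Proposition \ref{prop:generic}.}
For fixed $(x,p)$ the map $\theta\mapsto Q(x,p)$ is affine, and its linear part is triangular in time with unit diagonal. So it is bijective. Fix a face of $X\times\Delta$ and a list of differences as in Definition \ref{def:regular}. By parametric Sard, for almost every $\theta$, zero is a regular value of these differences on the relative interior of the face. There are finitely many faces and lists. \qed

\subsection{The geometry of the set of outcomes}\label{sec:geometry}

In Sections \ref{sec:geometry}--\ref{sec:proofmain} the game is regular and polynomial. A \emph{tie} at $(x,p)\in E$ is a triple $j=(t,s,a)$ with $x_j=0$ at which the advantage $h_j=Q_{t,s,a}-Q_{t,s,a_0}$ vanishes. The functions in Definition \ref{def:regular} are part of a local coordinate system. In these coordinates $E$ is given by $p\ge0$ and the conditions
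\begin{gather*}
h_j=0\ \text{ for the used actions other than }a_0,\qquad x_j=0\ \text{ for the suboptimal actions},\\
x_j\ge0,\quad h_j\le0,\quad x_jh_j=0\ \text{ for the ties}.
\end{gather*}
Hence $E$ is a compact topological $m$-manifold with boundary $E\cap(X\times\partial\Delta)$. The outcomes with $p\in\inte\Delta$, a given support of $x$ and a given set of $k$ ties form a smooth $(m-k)$-manifold.

For $x\in X$, \emph{the face of $x$} is the face that has $x$ in its relative interior. Let $H$ be its direction space, and let
\[
f(x,p)=M(x)p
\]
be the orthogonal projection of $Q(x,p)$ onto $H$. Near an outcome without ties, $E$ is the zero set of $f$ in the product of the face and $\Delta$, and $f$ is a submersion there. Near an equilibrium without ties, the map \eqref{eq:fix} takes values in the face, and on the face it equals $x+f(x,\varphi(x))$. If $\varphi$ is $C^1$ near this equilibrium, its index is therefore
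\begin{equation}\label{eq:index}
\operatorname{sign}\det\big(-D_x[f(x,\varphi(x))]\big|_H\big),
\end{equation}
provided the determinant is nonzero. The index is $+1$ if $H=\{0\}$.

Put $K(x)=\{p\in\Delta:M(x)p=0\}$ and $n(x)=\operatorname{rank}M(x)$. The fiber $\Lambda(x)$ is a polytope in $K(x)$. Let $\Lambda^\circ(x)$ be the set of its points that lie in $\inte\Delta$ and have no tie. If $\Lambda^\circ(x)$ is nonempty, it is the relative interior of $\Lambda(x)$, it is open in $K(x)$, and it has dimension $m-n(x)$.

\paragraph{Cells.}
Stratify $Z$ so that the face of $x$, the rank $n(x)$, and the truth of the statements $\Lambda^\circ(x)\ne\emptyset$ and $\Lambda(x)=K(x)$ are constant on each stratum. For a stratum $Y$ on which $\Lambda^\circ\neq\emptyset$, the set
\[
\hY=\{(x,p):x\in Y,\ p\in\Lambda^\circ(x)\}
\]
is a connected manifold of dimension $\dim Y+m-n$, which is at most $m$. Call $Y$ a \emph{cell} if $\dim Y=n$. Then $\hY$ is open in $E$ by invariance of domain. Let $\Theta$ be the complement in $E$ of the union of the sets $\hY$ over all cells. It is compact and semialgebraic, and $\dim\Theta\le m-1$.

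A cell is a \emph{point cell} if $n=0$ and is \emph{thick} if $n\ge2$. A cell with $n=1$ is a \emph{bridge} if $\Lambda=K$ on it, and a \emph{slit} otherwise.

\paragraph{Wall points.}
Choose a closed semialgebraic set $\Theta'\subset\Theta$ of dimension at most $m-2$ that contains all outcomes with two or more ties and makes $\Theta\setminus\Theta'$ a smooth $(m-1)$-manifold. A \emph{wall point} is a point $(x,p)\in\Theta\setminus\Theta'$ with $p\in\inte\Delta$. Near a wall point, $\Theta$ divides $E$ into two connected \emph{sides}, and each side lies in a single $\hY$. This is clear if there is no tie. If there is a tie $j$, the $(m-1)$-manifold $E\cap\{x_j=h_j=0\}$ is contained in $\Theta$ and so coincides with it locally. The sides are then $\{x_j=0,\ h_j<0\}$ and $\{x_j>0,\ h_j=0\}$.

We may assume the following.
\begin{quote}
$(*)$ Each slit $Y$ has a thick cell $Y^+$ such that over every $x\in Y$ there is a wall point with a tie whose sides lie in $\hY$ and $\hY^+$.
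\end{quote}
Indeed, for $x\in Y$ the polytope $\Lambda(x)$ is a proper subset of $K(x)$, and both have dimension $m-1$. So $\Lambda(x)\cap\inte\Delta$ contains an $(m-2)$-dimensional set of points with ties. For all but finitely many $x$, one of them lies outside $\Theta'$. It is a wall point in the closure of $\hY$. Its side $\{x_j>0\}$ lies over another cell whose closure contains $x$, and that cell is therefore thick. The set of $x$ for which a given thick cell occurs is semialgebraic. Cutting $Y$ at finitely many points thus gives $(*)$. We add the fibers of the cut points to $\Theta$ and their relative boundaries to $\Theta'$.

\paragraph{Gates and blocks.}
Write $\Theta(x)$ for the fiber of $\Theta$ over $x$. The set of \emph{gates} is
\[
\Sigma=\{x:\dim\Theta(x)=m-1\},
\]
which is finite. The \emph{blocks} are the connected components of $E\setminus(\Theta\cap(\Sigma\times\Delta))$. They are open, there are finitely many, and their union is dense. For each cell $Y$, the set $\hY$ lies in one block, and we say that $Y$ belongs to it. A point cell $Y=\{z\}$ is a gate, and $\hY$ is a whole block. No other cell contains a gate, so $\Theta(z)=\Lambda(z)$ at all other gates.

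\begin{Lemma}\label{lem:walls}
(a) Two cells of the same block are joined by a chain of cells of that block in which each consecutive pair gives the two sides of wall points over infinitely many policies.

(b) If $(x,p)$ is a wall point and $x\notin\Sigma$, then $\dim\Lambda(x)<m$ and $\Delta\setminus\Lambda(x)$ is connected.
\end{Lemma}

\begin{proof}
(a) A block is a connected manifold with boundary. It stays connected when its boundary and $\Theta'$ are removed. What remains consists of sets $\hY$ and wall points not over gates, which gives a chain. Near such a wall point, $\Theta$ is an $(m-1)$-manifold of wall points with the same sides, and its fibers have dimension at most $m-2$. So it lies over infinitely many policies.

(b) If $x$ lies in no cell or in a thick cell, then $\dim\Lambda(x)\le m-2$. If $x$ lies in a slit, $\Lambda(x)$ is a proper closed subset of the hyperplane section $K(x)$, and the two halves of $\Delta$ are joined through $K(x)\setminus\Lambda(x)$. If $x$ lies in a bridge, then $\Lambda^\circ(x)=K(x)\cap\inte\Delta$, so there is no wall point over $x$.
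\end{proof}

Call a rule \emph{tame} if it has no equilibrium in $\Theta$, and then put $d_Y(\varphi)=\ind(\varphi,\hY)$. Tameness and these integers persist under small uniform perturbations.

For $x$ in a cell $Y$, let $w(x)$ be the difference between $\varphi(x)$ and its orthogonal projection onto the affine hull of $K(x)$. It lies in the $n$-dimensional normal space of $K(x)$ within $\Delta$. These spaces form a smooth vector bundle over $Y\cong\R^n$, which we trivialize. On $Y$ we have $f(x,\varphi(x))=M(x)w(x)$, and this vanishes exactly when $w(x)=0$. Call $\varphi$ \emph{generic} if it is tame and polynomial, takes values in $\inte\Delta$, and on each cell $w$ has finitely many zeros, all nondegenerate.

\begin{Lemma}\label{lem:generic}
Generic rules are dense. For each cell $Y$ there is a fixed sign such that the index of an equilibrium in $\hY$ of a generic rule is that sign times $\operatorname{sign}\det Dw$. In particular the index is $\pm1$.
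\end{Lemma}

\begin{proof}
Approximate a rule by a polynomial $\varphi$ with values in $\inte\Delta$, and add a small constant vector $c$ parallel to $\Delta$. The set $\{p-\varphi(x):(x,p)\in\Theta\}$ has dimension less than $m$, so $\varphi+c$ is tame for almost every $c$. By parametric Sard, the zeros of $w$ are nondegenerate for almost every $c$. They form a discrete semialgebraic set, which is finite.

At an equilibrium $(x,p)\in\hY$, the derivative in \eqref{eq:index} is $f_x+M(x)D\varphi$. Its restriction to $T_xY$ is $M(x)Dw$, which takes values in $\im M(x)$. The induced map $H/T_xY\to H/\im M(x)$ comes from $f_x(x,p)$ alone. It is onto because $f$ is a submersion, and it is bijective because $\dim Y=n$. Also, $M(x)$ maps the normal space of $K(x)$ bijectively onto $\im M(x)$. So the determinant is $\det Dw$ times a nonvanishing continuous function of $(x,p)$ on the connected set $\hY$.
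\end{proof}

\subsection{Local modifications of a rule}

\begin{Lemma}[Patching]\label{lem:patch}
Let $\varphi$ be a rule, $D\subset X$ compact and $\Omega\subset E$ open. Let $(\varphi_\tau)_{\tau\in[0,1]}$ be a homotopy of maps $D\to\Delta$ with $\varphi_0=\varphi|_D$, all of whose equilibria lie in $\Omega$. For every small enough open $O\supset D$, there is a homotopy of rules from $\varphi$ to a rule equal to $\varphi_1$ on $D$. It is constant outside $O$, and all its equilibria over $O$ lie in $\Omega$.
\end{Lemma}

\begin{proof}
Extend the homotopy to $\Psi:X\times[0,1]\to\Delta$ with $\Psi(\cdot,0)=\varphi$. The set of $x$ such that $(x,\Psi(x,\tau))\in E\setminus\Omega$ for some $\tau$ is compact and misses $D$. Take $O$ disjoint from it, and a continuous $\chi:X\to[0,1]$ equal to $1$ on $D$ and $0$ outside $O$. Use the rules $\Psi(x,\tau\chi(x))$.
\end{proof}

We record one consequence. Let $q$ be a continuous map into $\Delta$ defined near $x_0$, and suppose $q(x_0)$ and $\varphi(x_0)$ lie in the same component of $\Delta\setminus\Lambda(x_0)$. Then we can \emph{reset} $\varphi$ to equal $q$ near $x_0$, changing it in an arbitrarily small neighborhood and creating no equilibrium. To do so, apply Lemma \ref{lem:patch} twice with $\Omega=\emptyset$: first to a path, with $D=\{x_0\}$, and then to a linear homotopy on a small ball.

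A \emph{probe} at $x_0$ is an affine map $q(x,s)$, with values in $\inte\Delta$ for $x$ near $x_0$ and $s\in[0,1]$, that has the following property. Near $\{x_0\}\times[0,1]$, the set
\[
\{(x,s):x\neq x_0,\ (x,q(x,s))\in E\}
\]
consists of finitely many disjoint semialgebraic arcs, each issuing from a point of $\{x_0\}\times(0,1)$. Along each arc there is no tie, and $F(x,s)=f(x,q(x,s))$ is a submersion on the product of the face and $[0,1]$. On the ball $|x-x_0|\le\rho$ define
\[
q^+(x)=q\big(x,|x-x_0|/\rho\big),\qquad q^-(x)=q\big(x,1-|x-x_0|/\rho\big).
\]

\begin{Lemma}\label{lem:probe}
For small $\rho$, each of $q^+$ and $q^-$ has exactly one equilibrium on each arc, and no others except possibly over $x_0$. On each arc the two indices are $\pm1$ and opposite.
\end{Lemma}

\begin{proof}
Near its origin, an arc stays in one face and is smoothly parametrized by $r=|x-x_0|$, say as $(x(r),s(r))$. The equilibria of $q^+$ on it solve $r/s(r)=\rho$. The left side is positive, semialgebraic and tends to $0$, so it has positive derivative near $0$. For small $\rho$ there is one solution, and there $s(r)-r/\rho$ has negative derivative. In the same way $q^-$ has one equilibrium on the arc, where $s(r)-(1-r/\rho)$ has positive derivative.

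For a smooth function $\sigma(x)$, at a point of the arc with $s=\sigma(x)$,
\[
\det(F_x+F_sD\sigma)=\det\begin{pmatrix}F_x&F_s\\-D\sigma&1\end{pmatrix}=\alpha(r)\,\frac{d}{dr}\big(s(r)-\sigma(x(r))\big).
\]
Here $\alpha$ is continuous, nonvanishing and independent of $\sigma$, because the tangent of the arc spans the kernel of $DF$. Now use \eqref{eq:index}.
\end{proof}

The next lemma shows that index can be moved across a wall in either direction, as often as we wish.

\begin{Lemma}[Transfer]\label{lem:transfer}
Let $(x_0,p_0)$ be a wall point with sides in $\hY$ and $\hY'$, and let $x_0\notin\Sigma$. Let $\varphi$ have no equilibrium over $x_0$, and let $\kappa\in\{-1,1\}$. Then $\varphi$ can be changed in an arbitrarily small neighborhood of $x_0$ so that exactly two equilibria are added: one in $\hY$ of index $\kappa$, and one in $\hY'$ of index $-\kappa$.
\end{Lemma}

\begin{proof}
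Use $H$ and $f$ for the face of $x_0$. Near $(x_0,p_0)$, the wall $\Theta$ is the zero set of a submersion $(f,h)$ on the product of this face and $\Delta$. If there is a tie $j$, we take $h=h_j$. Otherwise $h$ is a defining function of $\Theta$ in $E$. Consider
\[
q(x,s)=p_0+A(x-x_0)+(2s-1)v,
\]
where the linear map $A$ and the vector $v\ne0$ take values in the direction space $T\Delta$ of $\Delta$. The subspaces $\{(\xi,A\xi+\tau v):\xi\in H,\ \tau\in\R\}$ are dense among the subspaces of $H\times T\Delta$ of dimension $\dim H+1$. Choose one that is complementary to the tangent space of $\Theta$. By Lemma \ref{lem:walls}(b), after perturbing $v$ we may also assume that $v$ is not parallel to the affine hull of $\Lambda(x_0)$. Then $q(x_0,s)\in\Lambda(x_0)$ only for $s=\frac12$. Both properties are kept when $v$ is scaled down.

After substituting $p=q(x,s)$, the functions $(f,h)$ are local coordinates near $(x_0,\frac12)$ on the product of the face and $[0,1]$. If there is no tie, the outcomes form the curve $f=0$, which has one arc on each side of the wall. If there is a tie $j$, the outcomes with $x_j=0$ give the arc $f=0$, $h<0$. On the next larger face, $(f,h,x_j)$ are local coordinates, and the outcomes with $x_j>0$ give the arc $f=h=0$. In both cases $q$ is, for small $v$, a probe with one arc on each side.

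By Lemma \ref{lem:walls}(b) we can reset $\varphi$ to $q(\cdot,1)$ near $x_0$ and insert $q^+$. We can instead reset it to $q(\cdot,0)$ and insert $q^-$. Each choice adds two equilibria, and their indices sum to zero because the total index remains $1$. By Lemma \ref{lem:probe}, the two choices give the two signs.
\end{proof}

At a gate, only one unit of index can be moved.

\begin{Lemma}[Gates]\label{lem:gates}
Part (i) of Theorem \ref{thm:main} holds.
\end{Lemma}

\begin{proof}
The equilibria of $\varphi$ all lie in blocks exactly when $\varphi(z)\notin\Theta(z)$ for all $z\in\Sigma$. For such a rule, let $d(\varphi)$ be its index vector. Its \emph{position} at $z$ is the component of $\Delta\setminus\Theta(z)$ containing $\varphi(z)$. The possible positions are the components of $\Delta\setminus\Lambda(z)$, together with $\Lambda^\circ(z)$ if $\{z\}$ is a point cell. Every choice of positions occurs, by Tietze's theorem. The vector $d(\varphi)$ depends only on the positions: two rules with the same positions can be made to agree on $\Sigma$ by Lemma \ref{lem:patch}, and then joined linearly.

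Take two distinct positions at $z$, and points $q_0,q_1\in\inte\Delta$ in them, labeled so that $q_1\notin\Lambda(z)$. Let $q(s)=(1-s)q_0+sq_1$. For almost every $(q_0,q_1)$, this segment is transverse to the projection to $\Delta$ of each manifold of outcomes with given support and ties. The functions in Definition \ref{def:regular} then remain independent after substituting $p=q(s)$. Hence
\[
\Gamma=\{(x,s)\in X\times(0,1):(x,q(s))\in E\}
\]
is a semialgebraic topological $1$-manifold. It has finitely many points with ties, and $F$ is a submersion at its other points.

If $q_0\notin\Lambda(z)$, the part of $\Gamma$ over $z$ is empty, a point or a compact interval. So no arcs or two arcs leave it. If $q_0\in\Lambda^\circ(z)$, that part is $\{z\}\times(0,s_0]$. Since $\{z\}\times\Lambda^\circ(z)$ is open in $E$, there are no other outcomes near $s=0$, and exactly one arc leaves it. In all cases $q$ is a probe, and each arc lies in a single block.

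Take any rule with the position of $q_1$ at $z$, reset it to $q_1$ near $z$, and insert $q^+$. The position at $z$ becomes that of $q_0$, and the other positions are unchanged. We have added either no equilibria or two. In the last case above, one of the two is $(z,q_0)$. Their indices sum to zero, so by Lemma \ref{lem:probe} they are $+1$ and $-1$. Thus $d$ changes by $0$ or by a vector $e_i-e_j$, which does not depend on the positions at the other gates.

It follows that $\cD$ is a translate of a sum $\sum_z\cD_z$, where $0\in\cD_z$ and any two distinct elements of $\cD_z$ differ by some $e_i-e_j$. Two distinct vectors $e_i-e_j$ and $e_{i'}-e_{j'}$ have such a difference only if $i=i'$ or $j=j'$. If a family of pairs $(i,j)$ agree pairwise in some coordinate, they all agree in the same coordinate. Hence $\cD_z$ is a translate of $\{e_i:i\in I_z\}$ or of $\{-e_i:i\in I_z\}$ for some $I_z$. This is \eqref{eq:D}.
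\end{proof}

The last two modifications take place along a single cell. For $D\subset Y$, write $\hY_D$ for the part of $\hY$ over the interior of $D$ in $Y$. It is open in $E$.

\begin{Lemma}[Sliding]\label{lem:slide}
Let $(x,p)\in\hY$ be an isolated equilibrium of $\varphi$. By changing $\varphi$ in an arbitrarily small neighborhood of $x$, we can do either of the following.
\begin{enumerate}
\item[(a)] Replace this equilibrium by $(x,p')$, for any $p'\in\Lambda^\circ(x)$.
\item[(b)] If $Y$ is a slit, replace it by a set of equilibria in $\hY^+$.
\end{enumerate}
In both cases the total index in the neighborhood is unchanged.
\end{Lemma}

\begin{proof}
The point $x$ is an isolated zero of $w$, since nearby zeros give equilibria. Let $p'\in K(x)\cap\inte\Delta$. For $y\in Y$ near $x$, choose a vector $u(y)$ parallel to $K(y)$, continuous in $y$, with $u(x)=p'-p$. On a small compact neighborhood $D$ of $x$ in $Y$, the homotopy $\varphi+\tau u$ stays in $\Delta$ and does not change $w$. Its equilibria are therefore the outcomes on $\{x\}\times[p,p']$.

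For (a), apply Lemma \ref{lem:patch} with $\Omega=\hY_D$.

For (b), let $(x,p_1)$ be the wall point in $(*)$, and take $p'$ slightly beyond $p_1$ on the ray from $p$. The tied action has positive advantage at $p'$, so $\varphi+u$ has no equilibrium over $D$. Let $\Omega$ be the union of $\hY_D$ and a small neighborhood of $(x,p_1)$ in $E$. In that neighborhood, the side in $\hY$ lies over $D$, and so does the wall, which is in its closure. Hence all new equilibria given by Lemma \ref{lem:patch} lie in $\hY^+$. The last statement follows from additivity.
\end{proof}

\begin{Lemma}[Cancellation]\label{lem:cancel}
Let $\varphi$ be generic, let $Y$ be a thick cell or a bridge, and let $G\subset E$ be open. Suppose that $d_Y(\varphi)=0$ or $G\cap\hY\ne\emptyset$. Then $\varphi$ is homotopic through tame rules to a rule whose equilibria in $\hY$ all lie in $G$, and whose other equilibria are those of $\varphi$.
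\end{Lemma}

\begin{proof}
If $d_Y\ne0$, pick $(x^*,p^*)\in G\cap\hY$ with $w(x^*)\neq0$. Choose a closed $n$-ball $D\subset Y$ whose interior contains $x^*$ (if defined) and the policies of all equilibria in $\hY$, and which contains no other zero of $w$. For a bridge this is possible because every zero of $w$ gives an equilibrium. For $n\ge2$ it is possible because a diffeomorphism of $\R^n$ can move one finite set inside the unit ball and a disjoint finite set outside it.

By Lemma \ref{lem:generic}, $w$ has degree $\pm d_Y$ on $D$. Let $w'$ be a continuous extension of $w|_{\partial D}$ to $D$, chosen as follows. If $d_Y=0$, it has no zero, by Hopf's theorem. Otherwise it is the cone extension, whose only zero is $x^*$. Using local sections and a partition of unity, choose a continuous $c$ on $D$ with $c(x)\in\Lambda^\circ(x)$, and with $c(x^*)=p^*$ if $d_Y\neq0$.

For small $\eta>0$, move linearly from $\varphi$ to $c+\eta w$, and then to $c+\eta w'$. All values lie in $\Delta$. In the first stage the component normal to $K(x)$ is a positive multiple of $w$. So the equilibria stay over the same policies, and their lotteries stay in the convex sets $\Lambda^\circ(x)$. In the second stage every equilibrium has the form $(x,c(x))$ with $x$ in the interior of $D$. Apply Lemma \ref{lem:patch} with $\Omega=\hY_D$.
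\end{proof}

\subsection{The min--max formula}\label{sec:proofmain}

\paragraph{Proof of Theorem \ref{thm:main}.}
Part (i) is Lemma \ref{lem:gates}. We prove (ii) and (iii) in four steps.

\medskip\noindent\textbf{Step 1: (a) implies (b).}
A rule as in (a) has an equilibrium in the closure of each trap, and this equilibrium lies in $G$. Since $G$ is open, it meets the trap.

\medskip\noindent\textbf{Step 2: (b) implies (c).}
We use an augmenting-path argument, as in the proof of Hall's marriage theorem. Let $B$ be the set of $i$ with $C_i\cap G=\emptyset$. Choose $(i_z)$ in \eqref{eq:D} so that the resulting $d$ minimizes $\sum_{i\in B}|d_i|$. Suppose that $d_{i_0}\ne0$ for some $i_0\in B$. We treat the case $d_{i_0}>0$. The other case follows by applying the argument to $-\cD$.

Draw an arrow $i\to i'$ if changing a single $i_z$ changes $d$ by $e_{i'}-e_i\neq0$. The arrows produced by one gate share their tail if $\kappa_z=1$, and their head if $\kappa_z=-1$. So a simple directed path uses each gate at most once. Let $U$ be the set of indices reachable from $i_0$, including $i_0$. Then $d-e_{i_0}+e_i\in\cD$ for every $i\in U$. By minimality, $U\subset B$ and $d_i\ge0$ on $U$.

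No arrow leaves $U$, so each $i_z$ already minimizes its contribution to $\sum_{i\in U}d_i$. Therefore
\[
\sum_{i\in U}d_i'\ \ge\ \sum_{i\in U}d_i\ >\ 0\qquad\text{for all }d'\in\cD.
\]
Let $C=\bigcup_{i\in U}C_i$. Its frontier lies over $\Sigma$. A rule with no equilibrium in $\fr C$ can be perturbed to a generic one without changing its index on $C$, so this index is positive. Thus $C$ is a trap that misses $G$, contrary to (b). We have shown more: if (c) fails, some union of blocks is a trap that misses $G$.

\medskip\noindent\textbf{Step 3: (c) implies (a).}
Take $d$ as in (c) and a generic rule with index vector $d$. For each $i$ with $d_i\ne0$, the nonempty open set $G\cap C_i$ meets $\hY_i$ for some cell $Y_i$. Let $Y_i'=Y_i^+$ if $Y_i$ is a slit, and $Y_i'=Y_i$ otherwise. This cell also belongs to $C_i$. We modify the rule as follows, keeping it tame throughout.
\begin{enumerate}
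\item Apply Lemma \ref{lem:transfer} along the chains of Lemma \ref{lem:walls}(a) until $d_{Y_i'}=d_i$ for these $i$, and $d_Y=0$ for all other cells. At each stage there are finitely many equilibria, so a suitable wall point is available.
\item Perturb to a generic rule. Apply Lemma \ref{lem:slide}(b) to every equilibrium over a slit. No $d_Y$ changes in total, since every slit had index zero. There are now no equilibria over slits.
\item If $Y_i$ is a slit, the projection of $G\cap\hY_i$ is a nonempty open subset of $Y_i$. Apply Lemma \ref{lem:transfer} $|d_i|$ times at wall points given by $(*)$ over this subset, moving the index from $Y_i^+$ to $Y_i$. Slide the new equilibria in $\hY_i$ into $G$ by Lemma \ref{lem:slide}(a).
\item A point cell carries no equilibrium or one of index $\pm1$. In the second case it is one of the $Y_i$, and we slide the equilibrium into $G$.
\item Treat the thick cells and bridges one at a time: perturb to a generic rule, then apply Lemma \ref{lem:cancel}. For a cell $Y$ already treated, the compact set $\overline{\hY}\setminus G$ contains no equilibrium, and a small perturbation preserves this.
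\end{enumerate}
The final rule is tame, and its equilibria in every $\hY$ lie in $G$. This is (a).

\medskip\noindent\textbf{Step 4: the value.}
For real $v$, we have $V(0)>v$ exactly when some rule has all its equilibria in the open set $E\cap\{R>v\}$. By (b) and (c), this is equivalent to each of the two expressions in \eqref{eq:value} exceeding $v$. By Step 2, it suffices to take the minimum over the finitely many traps that are unions of blocks. \qed

\paragraph{Proof of Corollary \ref{cor:principal}.}
The projection $E\to Z$ is closed and has connected fibers. Hence $E$ is connected, and the part of $E$ over $Z\setminus\Sigma$ is a single block, say $C_1$. All other blocks come from point cells.

No fiber $\Lambda(z)$ equals $\Delta$. Otherwise $\{z\}\times\inte\Delta$ would be open and closed in the connected interior of $E$, and $Z$ would be a point. So there is a rule with $\varphi(z)\notin\Lambda(z)$ at every gate, and its index vector is $e_1$. If the maximizer $(x,p)$ lies in $\overline{C_1}$, apply \eqref{eq:value}.

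Otherwise it lies in the closure of a block $C_i=\{x\}\times\Lambda^\circ(x)$. Then $\Lambda(x)$ has interior, so $x$ is deterministic. Choose $\varphi(x)\in\Lambda^\circ(x)$, and $\varphi(z)\notin\Lambda(z)$ at the other gates. The equilibrium over $x$ has index $+1$, so $e_i\in\cD$. Apply \eqref{eq:value} again. \qed

\subsection{Finite populations and uncomputability}

\paragraph{Proof of Theorem \ref{thm:finite}.}
\textbf{Step 1: coupling.}
Given a profile $\sigma$, define independent copies of the followers and a deterministic flow $L^\sigma$ recursively. Copy $i$ uses $\sigma^i$ and the transitions $\mathbb P_t(\cdot|\cdot,\cdot,L^\sigma_t)$, and $L_t^\sigma$ is the average of the state-action laws of the copies. This flow satisfies the forward equation, so $L^\sigma=L(x^\sigma)$ for some $x^\sigma\in X$.

Allow at most two followers to deviate, along with their copies, while $L^\sigma$ is held fixed. Couple each follower maximally with his copy at each step, independently across followers. Let $\beta_t$ be the largest probability, over the followers, that the two paths differ by time $t$. Then $\beta_0=0$, and for a constant $c$ depending only on the game,
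\[
\Ex\|L^N_t-L^\sigma_t\|_1\le2\beta_t+\sqrt{|\cS||\cA|/N}+4/N,\qquad \beta_{t+1}\le\beta_t+c\,\Ex\|L^N_t-L^\sigma_t\|_1 .
\]
So both quantities are $O(N^{-1/2})$, uniformly over profiles and deviations.

\medskip\noindent\textbf{Step 2: the lower bound.}
Fix a rule $\varphi$. Regard it as a function of $L(x)$, extend it continuously to all flows, and let the mechanism apply it to $L^N$. By Step 1, the following hold up to errors that vanish uniformly in $\sigma$, with $x=x^\sigma$. The followers' average reward is $J(x;x,\varphi(x))$. A deviation to $\pi\in X$ earns $J(\pi;x,\varphi(x))$. The leader earns $R(x,\varphi(x))$.

Along $\epsilon$-equilibria, every limit point $x$ of $x^\sigma$ therefore satisfies $g(x,\varphi(x))\le\epsilon$. Hence $\liminf V_N(\epsilon)\ge J_\epsilon(\varphi)$, and we take the supremum over $\varphi$.

\medskip\noindent\textbf{Step 3: the upper bound.}
Fix $\eta\in(0,1)$, and let $x^\eta$ be the mixture of $x$ with the uniform policy, with weight $\eta$ on the latter. Given $N$ and a mechanism $\Phi$, let $\varphi(x)$ be the expectation of $\Phi$ when all followers use $x^\eta$. This is polynomial in $x$, so it is a rule. Choose $x$ such that $p=\varphi(x)$ satisfies $g(x,p)\le\epsilon'$ and $R(x,p)\le V(\epsilon')$. Let all followers use $y=x^\eta$, and let $\Ex$ refer to this profile.

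Take arbitrary strategies $\tau^1,\dots,\tau^N$. The law of the record when follower $i$ deviates to $\tau^i$ has density
\[
W^i=\prod_t\frac{\tau^i_t(a^i_t\mid\text{history of }i)}{y_t(a^i_t|s^i_t)}\le(|\cA|/\eta)^{T+1}.
\]
When $i$ and $j$ both deviate, the density is $W^iW^j$. Put $\xi^i_b=W^i\sum_tr^b_t(s^i_t,a^i_t,L_t(y))$. By Step 1, the deviation of $i$ earns $\sum_b\Ex[\Phi_b\xi_b^i]+O(N^{-1/2})$, and
\[
\sum_bp_b\Ex\xi^i_b=J(\tau^i;y,p)+O(N^{-1/2}),\qquad \Cov(\xi_b^i,\xi_b^j)=O(N^{-1/2})\quad(i\ne j).
\]
Let $\kappa_i$ be the sign of $\Cov(\Phi_b,\xi_b^i)$. Since $0\le\Phi_b\le1$, the Cauchy--Schwarz inequality gives
\[
\frac1N\sum_i\big|\Cov(\Phi_b,\xi^i_b)\big|\le\operatorname{Var}\Big(\frac1N\sum_i\kappa_i\xi^i_b\Big)^{1/2}\le c_\eta N^{-1/4},
\]
where $c_\eta$ does not depend on $\Phi$, $x$ or the deviations. Recall that $\Ex\Phi_b=p_b$. The deviations thus earn on average $\frac1N\sum_iJ(\tau^i;y,p)+o(1)$.

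This also applies with $\tau^i=y$. Since Markov policies are optimal against a fixed flow, the average gain is at most $g(y,p)+o(1)$. The leader earns $R(y,p)+o(1)$. By uniform continuity of $g$, the profile is an $\epsilon$-equilibrium when $\eta$ is small and $N$ is large, uniformly in $\Phi$. Letting $N\to\infty$ and then $\eta\to0$ gives $\limsup V_N(\epsilon)\le V(\epsilon')$.

\medskip\noindent\textbf{Step 4: conclusion.}
The function $V$ is nonincreasing, so it has at most countably many jumps. By compactness, $J_\epsilon(\varphi)\to J_0(\varphi)$ as $\epsilon\downarrow0$ for each rule. Hence $V(\epsilon)\to V(0)$, as in \cite{GHZ}. For the symmetric variant, the mechanism in Step 2 is symmetric, and under a symmetric mechanism all followers in Step 3 have the same best gain. \qed

\paragraph{Proof of Theorem \ref{thm:uncomp}.}
By the Novikov--Boone theorem \cite{Boone}, some finitely presented group has an unsolvable word problem. Fix a finite connected simplicial complex $\cK$ with this fundamental group. Let $\cB$ be its vertex set, and realize $|\cK|$ as a union of faces of $\Delta$. No algorithm decides whether a closed edge path $\gamma=(b_i)_{i\in\mathbb Z/k}$ is null-homotopic in $|\cK|$. We allow repeated vertices and assume $k\ge4$. Put $\lambda=|\cB|+1\geq3$ and $\delta=1/(4\lambda)^2$.

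\medskip\noindent\textbf{Step 1: the game.}
The followers' actions are a \emph{hub} $c$, \emph{rim} actions $i\in\mathbb Z/k$, an \emph{exit}, a \emph{test} for each simplex $\sigma\in\cK$, and a \emph{test} for each rim edge $\{i,i+1\}$. Let $y(x)$ be the total mass on the exit and the tests, and let the leader's reward be $R=y$. The followers' expected rewards are
\begin{gather*}
r_c=0,\qquad r_i=-\sum_{j\in\mathbb Z/k,\ j\notin\{i-1,i,i+1\}}x_j,\qquad r_{\rm exit}=y,\qquad r_\sigma=x_c-\lambda\big(1-p(\sigma)\big),\\
r_{\{i,i+1\}}=1-\lambda(1-x_i-x_{i+1})-\lambda\big(1-p(\{b_i,b_{i+1}\})\big).
\end{gather*}
These are affine in $(x,p)$. Let $D\subset X$ be the union of the triangles $\{c,i,i+1\}$. It is a disc whose boundary $\partial D$ is the union of the rim edges, and $\gamma$ defines a simplicial map $\partial D\to|\cK|$.

For a probability vector $u$ with some coordinate above $t$, let $\mathsf T_t(u)$ be the normalization of the vector $((u_a-t)_+)_a$. If $u$ gives mass at least $1-t$ to a set, then $\mathsf T_t(u)$ is supported on that set.

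\medskip\noindent\textbf{Step 2: if $\gamma$ is not null-homotopic, then $V(\epsilon)=0$ for all $\epsilon\ge0$.}
Since $R=0$ on $D$, it suffices to show that every rule has an equilibrium over $D$. Suppose $\varphi$ has none. On $D$, all used actions earn $0$, and the hub, rim and exit actions earn at most $0$. So at each $x\in D$ some test has positive reward. Then $\varphi(x)$ gives mass more than $1-1/\lambda$ to a simplex of $\cK$. The map $\mathsf T=\mathsf T_{1/\lambda}$ is continuous on $\Delta$ and on $\partial D$, and $\mathsf T\circ\varphi$ maps $D$ into $|\cK|$.

On $\partial D$ we have $x_c=0$, so the positive test belongs to a rim edge $\{i,i+1\}$. Then $\mathsf T(x)$ lies in that edge, and both $\gamma(\mathsf T(x))$ and $\mathsf T(\varphi(x))$ lie in the simplex $\{b_i,b_{i+1}\}$. Hence $\gamma\circ\mathsf T$ and $\mathsf T\circ\varphi|_{\partial D}$ are linearly homotopic in $|\cK|$. Since $\mathsf T$ maps each rim edge into itself, it is homotopic to the identity on $\partial D$. So $\gamma$ is null-homotopic, a contradiction.

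\medskip\noindent\textbf{Step 3: if $\gamma$ is null-homotopic, then $V(\epsilon)\ge1-\epsilon/\delta$.}
Put $\nu(x)=-\sum_{i\in\mathbb Z/k}x_ir_i\ge0$ and
\[
X_\delta=\{x:y\le\delta,\ x_c\le\delta,\ \nu\le\delta\}.
\]
For $x\in X_\delta$ the rim has mass at least $1-2\delta$, so $-r_i\le2\delta$ for some $i$. Then $x_{i-1}+x_i+x_{i+1}\ge1-4\delta$ and $x_{i-1}x_{i+1}\le\delta$. Some rim edge therefore has mass at least $1-4\delta-\sqrt\delta\ge1-\frac1{2\lambda}$. The continuous map $\mathsf T_{1/(2\lambda)}:X_\delta\to\partial D$ sends $x$ into that edge.

Extend this map to $X\to D$ by Tietze's theorem, and extend $\gamma$ to $D\to|\cK|$. Let $\varphi$ be the composition, and let $r^*(x)\geq y\geq0$ be the largest reward at $(x,\varphi(x))$. On $X_\delta$, the test of the edge just found earns at least $\frac12$. At every $x$, the test of a simplex containing $\varphi(x)$ earns $x_c$. Hence $r^*+\nu\ge\delta$ on all of $X$. Counting only the losses of the hub and rim actions,
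\[
g(x,\varphi(x))\ge(1-y)r^*+\nu\ge(1-y)\delta .
\]
So every $\epsilon$-Nash equilibrium has $y\ge1-\epsilon/\delta$.

\medskip\noindent\textbf{Step 4: conclusion.}
Put $\epsilon_0=\delta/20$. Steps 2 and 3 prove the first claim of (i). Now let $\epsilon>0$. A shift $\theta$ with $\|\theta\|_\infty\le\epsilon/2$ changes $g$ by at most $\epsilon$. The value at $\epsilon$ of the shifted game thus lies between $V(2\epsilon)$ and $V(0)$, and the dichotomy persists. Regularity is a first-order condition over the reals, so it is decidable by Tarski's theorem. By Proposition \ref{prop:generic}, the semialgebraic set of irregular shifts is null, hence nowhere dense. A search therefore finds a small rational $\theta$ that gives a regular game. This completes (i).

For (ii), use the games of Step 1. By Theorem \ref{thm:finite}, $V_N(\epsilon)\to0$ in the case of Step 2, and $\liminf V_N(\epsilon)\ge V(\epsilon)\geq\frac9{10}$ in the case of Step 3. Since $V_N\le1$, a suitable $N_0$ exists. The loop $\gamma$ is null-homotopic exactly when $V_{N_0}(\epsilon)>\frac12$. For a given $N_0$, this is a decidable first-order statement. So $N_0$ cannot be computed. \qed

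\section{Discussions}\label{sec:discussion}

Formula \eqref{eq:value} gives an exact relation between the two problems compared in \cite{GHZ}. In a regular polynomial game, a leader who can commit to a rule does as well as if an adversary chose a trap and she then acted as a principal within it.

Her guarantee is also stable in the sense studied in \cite{GHZ}. If $J_0(\varphi)>v$, then $g(x,\varphi(x))$ is bounded below by a positive number on the compact set $\{x:R(x,\varphi(x))\le v\}$. So the same rule keeps the leader's reward above $v$ under a small positive tolerance and small errors in the followers' rewards. The proof of Theorem \ref{thm:main} gives no bound on this margin or on the slope of the rule.

Several questions remain open. The first is to obtain such bounds in terms of a quantitative measure of regularity. The second concerns timing. An initial action that changes the transitions, as in \cite{GHZ}, can be included by an outer supremum, provided each resulting game satisfies our hypotheses. Decisions that change the transitions during play are not covered, since they must depend only on the past flow and our modifications do not respect that constraint. Finally, Theorem \ref{thm:finite} lets $N\to\infty$ before $\epsilon\downarrow0$. With exact equilibria at each $N$, the leader might exploit the small influence of each follower on her decision, and we do not determine the limit in that case.

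\end{document}
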